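# Multi-Table Q-learning: Uncut Traces Converge for Every λ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step Q-learning without importance sampling or trace cutting is known to converge under every behaviour policy only when the later steps carry little weight: the weight λ must vanish over time or be of order 1−β, where β is the discount factor. This paper removes that restriction. We represent the Q-function as a fixed average of m tables, which learn the same multi-step return at different rates. For every β and every λ ≤ 1, an explicit choice of weights and rates gives almost sure convergence to the optimal Q-values, on every finite Markov decision process and under every fixed exploring behaviour policy. We also determine the memory this requires. Up to absolute constants, the largest λ that m linearly coupled tables can support is $(1-\beta)^{1/(2m)}$. For fixed λ < 1, $\Theta(\log\frac1{1-\beta})$ tables are necessary and sufficient. The case m = 1 shows that naive Q(λ) with visit-count step sizes has threshold $\Theta(\sqrt{1-\beta})$. For two-step returns we find the exact set of constant weights for which some number of tables suffices.

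## I. Introduction

Q-learning [2] finds an optimal policy from data generated by another policy, but it passes information back only one transition at a time. Multi-step methods also use the later temporal difference errors on the trajectory. Those errors follow the behaviour policy, and there are three usual ways to handle the mismatch.

- Importance sampling reweights them, at the price of high variance [4].
- Watkins's Q(λ), tree backup and Retrace(λ) cut the trace [2], [4], [5]. For a greedy target, everything after the first exploratory action is lost.
- The method of Peng and Williams [6] keeps the trace, but under a fixed behaviour policy its limit is generally not optimal [7].

The simplest rule does none of these. It adds the k-th later error with weight $(\beta\lambda)^k$, whichever actions were taken. Sutton and Barto [3] call it naive Q(λ). Harutyunyan et al. [8] proved its convergence for $\lambda<(1-\beta)/(2\beta)$, and observed divergence for large λ. At β = 0.99 their condition is roughly λ < 0.005.

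More recently, Vijesh and Shreyas [1] proposed two-step Q-learning, which adds an uncut second step with weight $\beta\theta_n$. It converges under any exploring behaviour policy, provided $\theta_n\to0$ fast enough. In the limit it is therefore a one-step method.

We ask whether the later steps can keep a substantial weight forever, with no restriction on the behaviour policy. They can, if each state-action pair stores several numbers instead of one. The results are as follows.

1. **Every λ can be made convergent** (Theorem 4.4). For λ < 1 it suffices to use $\lceil \frac{9}{\beta(1-\lambda)}\log\frac{1-\beta\lambda}{1-\beta}\rceil$ tables, and for λ = 1 it suffices to use $\lceil 9/(1-\beta)\rceil$. The algorithm runs online on one trajectory, and its parameters depend only on β and λ.
2. **The memory is necessary** (Theorem 4.8). With m tables, convergence can be guaranteed when $\lambda\le\frac14(1-\beta)^{1/(2m)}$. No linear coupling of m tables guarantees it when $\lambda\ge5(1-\beta)^{1/(2m)}$.
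3. **Two-step returns have an exact threshold** (Theorem 4.9). A constant second-step weight βλ can be made convergent if and only if $\beta\sqrt\lambda<\sqrt{1-\beta}+\sqrt{1-\beta\lambda}$.

### A. Literature Review

The closest result is that of [8], which rests on contraction of the expected update. Ok et al. [9] recently treated its n-step truncations by the same route. Their admissible range is largest for n = 2, where it is $\lambda<(1-\beta)/(\beta(1+\beta))$. Contraction also underlies the finite-sample theory of [10], the trajectory-aware traces of [11] and the random truncation of [12]. Our proofs do not need the expected update to contract. On the other hand, [8] allows changing behaviour policies and unbalanced step sizes, which we do not. Section V shows that, for one table, balance is needed to get beyond the order 1−β.

Several ideas come from other areas. The coupling identity in Lemma 4.5 is the continuous-time form of one used to prove square-root bounds for Krasnosel'skii–Mann iterations [13]–[15]. Local stabilization of iterations by memory has been studied through geometric function theory [16]. The obstruction in Theorem 4.9 is of the "odd number" type known in delayed feedback control [17]. Geometrically spaced rates are used to approximate fractional derivatives [18] and to damp momentum methods [19]. Bounds relating the gain, phase and degree of a rational function appear in [20]; we prove the form we need. The passage from a differential equation to the algorithm follows the standard method [21]–[23].

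Section II fixes notation and proves two auxiliary lemmas. Section III states the algorithm, and Section IV contains the theorems. Section V gives examples and Section VI concludes.

## II. Preliminaries

Consider a Markov decision process (MDP) with finite state set $S$, finite action set $A$, transition probabilities $p(j|s,a)$, rewards $c(s,a,j)$ and discount factor $\beta\in(0,1)$. Put $X=S\times A$, and let $\|\cdot\|$ be the maximum norm. The Bellman operator

$$(HQ)(s,a)=\sum_jp(j|s,a)\Big(c(s,a,j)+\beta\max_bQ(j,b)\Big)$$

is a β-contraction with fixed point $Q^*$. A behaviour policy μ generates pairs $x_n=(s_n,a_n)$ with transition matrix $P((s,a),(j,b))=p(j|s,a)\mu(b|j)$. Throughout, $\lambda\in(0,1]$ and $q=\beta\lambda$.

The first lemma is standard [23].

**Lemma 2.1.** *Let $(\xi_n)$ be a finite irreducible Markov chain and let φ have stationary mean zero. If $\bar\alpha_n>0$ is nonincreasing and $\sum\bar\alpha_n^2<\infty$, then $\sum\bar\alpha_n\varphi(\xi_n)$ converges with probability one (w.p.1).*

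*Proof.* A solution ψ of the Poisson equation gives $\varphi(\xi_n)=\psi(\xi_n)-\psi(\xi_{n+1})+M_{n+1}$, with bounded martingale differences $M_n$. Apply summation by parts to the first two terms and martingale convergence to the third. ∎

The second lemma is the source of the lower bounds on memory.

**Lemma 2.2.** *Let $G$ be a real rational function of degree at most m with $G(\infty)=1$, and let $M>0$. Suppose that on $\operatorname{Re}z\ge0$ it has no poles, $\operatorname{Re}G>0$ and $|\operatorname{Im}G|\le M\operatorname{Re}G$. Then $|\log G(0)|\le2m\operatorname{arsinh}M$.*

*Proof.* We may assume $G=N/D$, with coprime monic real polynomials of degree $k$, where $1\le k\le m$. Their roots lie in the open left half-plane. Split $N(z)D(-z)=E(z)+O(z)$ into even and odd parts. For $t\in\mathbb C$ put $p_t=E+tO$. This polynomial has degree $2k$, and its leading coefficient does not depend on $t$. For real $u$,

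$$p_t(\mathrm iu)=|D(\mathrm iu)|^2\big(\operatorname{Re}G(\mathrm iu)+\mathrm it\operatorname{Im}G(\mathrm iu)\big).$$

So $p_t$ can have a root on the imaginary axis only if $t\in\mathrm i\mathbb R$ and $|t|\ge1/M$. These values are omitted by $t=\sinh(\tau)/M$ when τ ranges over the strip $\Sigma=\{|\operatorname{Im}\tau|<\pi/2\}$.

Let $\ell(z)=\log z$ on the right half-plane and $\ell(z)=-\log(-z)$ on the left. This function is odd and takes values in Σ. Let $\Phi(\tau)$ be the average of ℓ over the $2k$ roots of $p_{\sinh(\tau)/M}$. By the residue theorem Φ is holomorphic, and it maps Σ into Σ. Since $p_0$ is even, $\Phi(0)=0$.

At $\tau_1=\operatorname{arsinh}M$ the polynomial is $N(z)D(-z)$. Hence

$$2k\,\Phi(\tau_1)=\log D(0)-\log N(0)=-\log G(0).$$

The function $\tanh(\tau/2)$ maps Σ conformally onto the unit disc. The Schwarz lemma gives $|\tanh(\Phi(\tau_1)/2)|\le\tanh(\tau_1/2)$. As $\Phi(\tau_1)$ is real, $|\Phi(\tau_1)|\le\tau_1$. ∎

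## III. Proposed Algorithm

We consider two rules for the eligibility vector $e_n\in\mathbb R^X$, each with a generating function $W$. Here $\mathbb I_x$ is the indicator of the pair $x$, and terms with negative index are zero.

- **Trace rule:** $e_n=qe_{n-1}+\mathbb I_{x_n}$, and $W(\zeta)=(1-q\zeta)^{-1}$.
- **Two-step rule:** $e_n=q\,\mathbb I_{x_{n-1}}+\mathbb I_{x_n}$, and $W(\zeta)=1+q\zeta$.

A *design with m tables* consists of an invertible real $m\times m$ matrix Γ and a vector $w\in\mathbb R^m$ with $w^\top\mathbf 1=1$. Each pair $x$ stores a vector $U(x)\in\mathbb R^m$, and its Q-value is $Q(x)=w^\top U(x)$.

**Algorithm 1: Multi-table Q-learning**

**Input:** a design $(\Gamma,w)$, initial tables $U_0$, step sizes $\alpha_n(x)$. For $n=0,1,\dots$:

1. Choose $a_n$ at $s_n$ according to μ, and observe $s_{n+1}$ and the reward $c_n$.
2. Compute $\delta_n=c_n+\beta\max_bQ_n(s_{n+1},b)-Q_n(x_n)$, and update $e_n$.
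3. For every $x\in X$, set

$$U_{n+1}(x)=U_n(x)+\alpha_n(x)\,\Gamma\Big[e_n(x)\delta_n\mathbf 1+\mathbb I_{x_n}(x)\big(Q_n(x)\mathbf 1-U_n(x)\big)\Big].\tag{1}$$

**Remark 3.1.** For $m=1$ and $\Gamma=1$, the trace rule is naive Q(λ). The two-step rule uses the return of [1] with $\theta_n\equiv\lambda$, after subtracting the current Q-value from the second step. This subtraction keeps $Q^*$ an equilibrium when the weight is constant.

**Remark 3.2.** Our positive results use *diagonal* designs: $\Gamma=\operatorname{diag}(g_1,\dots,g_m)$, with all $g_i,w_i>0$. Table $i$ then moves towards the common return at rate $g_i$. Our negative results cover all designs. For example, $w=(0,1)^\top$ and $\Gamma=\left(\begin{smallmatrix}1&0\\-\tau&\tau\end{smallmatrix}\right)$ give a slowly updated target table.

**Assumption 1.** The policy μ is fixed and visits every pair infinitely often; that is, $P$ is irreducible. Let $d_\mu$ be its stationary distribution.

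**Assumption 2.** The step sizes are positive and depend only on the trajectory. There is a deterministic nonincreasing sequence $\bar\alpha_n$, with $\sum\bar\alpha_n=\infty$ and $\sum\bar\alpha_n^2<\infty$, such that $d_\mu(x)\alpha_n(x)/\bar\alpha_n\to1$ w.p.1 for each $x$.

Assumption 2 holds for the usual choice $\alpha_n(x)=1/(n_0+N_n(x))$, where $N_n(x)$ counts visits to $x$ and $n_0\ge1$. No knowledge of μ is needed.

Given β, λ and a rule, call a design **safe** if all tables converge to $Q^*$ w.p.1 for every finite MDP with discount factor β, every $U_0$, and every μ and step sizes satisfying Assumptions 1 and 2.

## IV. Main Results and Convergence Analysis

Put $\mathcal RQ=Q+W(P)(HQ-Q)$. Since $W(P)$ is invertible, $\mathcal R$ and $H$ have the same unique fixed point. The mean dynamics of (1) are

$$\dot U(x)=\Gamma\big[(\mathcal RQ)(x)\mathbf 1-U(x)\big],\qquad Q(x)=w^\top U(x).\tag{2}$$

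Let $\phi_t$ be the flow of (2), and let $t_n=\sum_{j<n}\bar\alpha_j$.

**Lemma 4.1.** *For almost every trajectory and every $T>0$ there are numbers $\epsilon_n\to0$ such that every sequence obeying (1) from time n satisfies*

$$\|U_k-\phi_{t_k-t_n}(U_n)\|\le\epsilon_n(1+\|U_n\|)\quad\text{whenever }0\le t_k-t_n\le T.$$

*The same holds if the maximum in $\delta_n$ and in $H$ is replaced by evaluation at a fixed action.*

*Proof.* Write (1) as $U_{n+1}=U_n+\bar\alpha_nA_n\Psi(U_n)$, with the Lipschitz map $\Psi(U)=(U,(\max_bQ(s,b))_s,1)$. The matrices $A_n$ do not depend on the tables. Their entries are fixed linear combinations of terms

$$\frac{\alpha_n(x)}{\bar\alpha_n}\sum_{l\le n}b_l\,\mathbb I_{x_{n-l}}(x)f(x_n,s_{n+1}),\qquad|b_l|\le q^l.$$

Hence they are bounded w.p.1. Define $\bar A$ by replacing the prefactor by $1/d_\mu(x)$ and summing the stationary means over all $l\ge0$. For fixed $Q$, the stationary mean of $\mathbb I_{x_{n-l}}(x)\delta_n$ is $d_\mu(x)(P^l(HQ-Q))(x)$. So $\bar A\Psi(U)$ is the right side of (2).

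For each $l$, apply Lemma 2.1 to the irreducible chain of path segments $(x_{n-l},\dots,x_{n+1})$. On a window of length $T$, the terms with $l>l_0$ contribute $O(q^{l_0})$, and replacing the prefactor costs $o(1)$. Therefore, w.p.1,

$$\max_{k:\,0\le t_k-t_n\le T}\Big\|\sum_{j=n}^{k-1}\bar\alpha_j(A_j-\bar A)\Big\|\to0 .$$

By Gronwall's inequality, both the size and the total variation of $\Psi(U_j)$ on the window are $O(1+\|U_n\|)$. Summation by parts then gives

$$U_k=U_n+\sum_{j=n}^{k-1}\bar\alpha_j\bar A\Psi(U_j)+o(1)(1+\|U_n\|).$$

The points $\phi_{t_k-t_n}(U_n)$ satisfy the same relation with error $O(\bar\alpha_n)(1+\|U_n\|)$. A second use of Gronwall's inequality proves the claim. The fixed-action case changes only Ψ. ∎

Call a design **rigid** if the following holds for every finite set $X$, every stochastic matrix $P$ on $X$, and every β-contraction $H$ of $\mathbb R^X$ with $H(0)=0$: the only bounded solution of (2) on $(-\infty,0]$ is zero.

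**Lemma 4.2.** *A rigid design is safe.*

*Proof.* Translate so that $Q^*=0$. We claim that there is a $T$ for which all solutions satisfy

$$\|U(T)\|\le\tfrac12\max_{[0,T]}\|U\|.$$

Otherwise, for each integer $k$ take a solution $U^k$ violating this with $T=k$, and put $M_k=\max_{[0,k]}\|U^k\|$. On $[-k,0]$, the function $U^k(k+t)/M_k$ solves (2) for the β-contraction $H_k(Q)=H(M_kQ)/M_k$. By Arzelà–Ascoli, these functions and the maps $H_k$ converge locally uniformly along a subsequence. The limit is a bounded solution on $(-\infty,0]$ with norm at least $1/2$ at time zero. This contradicts rigidity.

By the claim and time invariance, the maximum of $\|U\|$ over $[kT,(k+1)T]$ is at most half its maximum over the preceding interval. Since (2) is Lipschitz, $\|\phi_t(U)\|\le C2^{-t/T}\|U\|$.

Now apply Lemma 4.1 on consecutive windows of a large fixed length. At their endpoints,

$$\|U_{n_{l+1}}\|\le\tfrac12\|U_{n_l}\|+o(1)(1+\|U_{n_l}\|).$$

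Thus $U_{n_l}\to0$, and Lemma 4.1 also controls the intermediate iterates. ∎

The two rigidity proofs below share some notation. Take a diagonal design and a bounded solution on $(-\infty,0]$. Let $U_i$ be its $i$-th table and $R(t)=\mathcal RQ(t)$. Put

$$y_i=\sum_{j\le i}w_j,\qquad Y_i=w_i\sup_{t\le0}\|R(t)-U_i(t)\|,\qquad\omega(h)=\sup_{t\le0}\|R(t)-R(t-h)\|.$$

Since $\dot U_i=g_i(R-U_i)$, boundedness gives $U_i(t)=\int_0^\infty g_ie^{-g_ih}R(t-h)\,dh$. Consequently,

$$Y_i\le w_i\int_0^\infty g_ie^{-g_ih}\omega(h)\,dh.\tag{3}$$

Over a time $h$, the function $w_j(R-U_j)$ changes by at most $2Y_j$, and $w_jU_j$ changes by at most $hg_jY_j$. We will use the first bound for fast tables and the second for slow ones.

If all $Y_i$ vanish, then $U_i=Q=\mathcal RQ$, so the solution is zero.

**Lemma 4.3.** *Suppose that $\eta:[0,1]\to(0,\infty)$ satisfies*

$$\eta(y)\|\mathcal RQ-\mathcal RQ'\|\le2\|(Q-y\mathcal RQ)-(Q'-y\mathcal RQ')\|\tag{4}$$

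*for all $y,Q,Q'$, all stochastic $P$ and all β-contractions $H$. Then any diagonal design with $g_{i+1}=g_i/4$ and $w_i\le\eta(y_{i-1})/9$ is rigid.*

*Proof.* We have

$$Q-y_{i-1}R=-\sum_{j<i}w_j(R-U_j)+\sum_{j\ge i}w_jU_j.$$

By (4), $\eta(y_{i-1})\omega(h)\le2\big(2\sum_{j<i}Y_j+h\sum_{j\ge i}g_jY_j\big)$. Substitution in (3) gives

$$Y_i\le\frac29\Big(2\sum_{j<i}Y_j+\sum_{j\ge i}4^{i-j}Y_j\Big).$$

Put $Y=\max_j2^{-j}Y_j$. Each of the two terms in parentheses is at most $2^{i+1}Y$. Hence $Y\le\frac89Y$, and $Y=0$. ∎

**Theorem 4.4.** *For every $\beta\in(0,1)$ and $\lambda\in(0,1]$, the trace rule has a safe diagonal design. Explicitly, put*

$$\eta(y)=1-\beta y-q(1-y),\qquad y_0=0,\qquad y_i=\min\{1,\;y_{i-1}+\eta(y_{i-1})/9\}.$$

*Let m be the first index with $y_m=1$. Take $w_i=y_i-y_{i-1}$ and $g_i=g\,4^{-i}$, with any $g>0$. This design is safe, and*

$$m\le\Big\lceil\frac9{\beta(1-\lambda)}\log\frac{1-\beta\lambda}{1-\beta}\Big\rceil\ \text{ if }\lambda<1,\qquad m\le\Big\lceil\frac9{1-\beta}\Big\rceil\ \text{ if }\lambda=1.$$

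*Proof.* For the trace rule, $\mathcal RQ=HQ+qP(\mathcal RQ-Q)$. Put $v=Q-Q'$, $r=\mathcal RQ-\mathcal RQ'$ and $f=v-yr$. Then

$$\|r\|\le\beta\|yr+f\|+q\|(1-y)r-f\|\le(1-\eta(y))\|r\|+2\|f\|.$$

This is (4), and $\eta\ge1-\beta>0$. Safety follows from Lemmas 4.3 and 4.2.

Since η is nonincreasing, $\int_{y_{i-1}}^{y_i}dy/\eta(y)\ge1/9$ for $i<m$. So $m-1<9\int_0^1dy/\eta(y)$, and evaluating the integral gives the bounds. ∎

The next lemma permits large weights $w_i$ when λ is small.

**Lemma 4.5.** *Suppose that $\|I-W(P)^{-1}\|\le\vartheta<1$ for all stochastic $P$. Let $w_i>0$ sum to one, put $\eta_i=1-\beta y_i-\vartheta(1-y_i)$, and assume*

$$2\vartheta w_i<\sqrt{\eta_i(\eta_i+\beta w_i)}\qquad(1\le i\le m).\tag{5}$$

*Then, for sufficiently small $\sigma>0$, any diagonal design with these weights and $g_{i+1}=\sigma g_i$ is rigid.*

*Proof.* Fix $i$ and rescale time so that $g_i=1$. This does not change the $Y_j$. Put

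$$f=-\sum_{j<i}w_j(R-U_j)+\sum_{j>i}w_jU_j,\qquad F_i=\sum_{j<i}Y_j,\qquad L_i=\sum_{j>i}\sigma^{j-i}Y_j.$$

Over a time $h$, the function $f$ changes by at most $2F_i+hL_i$. Also,

$$Q=y_{i-1}R+w_iU_i+f,\qquad R-Q=(1-y_i)R+w_i(R-U_i)-f.\tag{6}$$

The integral formula for $U_i$ gives the coupling identity

$$U_i(t)-U_i(t-h)=\int_0^h\!\!\int_0^\infty e^{-u-v}\big(R(t-u)-R(t-h-v)\big)\,dv\,du.$$

The norm of this increment is at most

$$\tilde\omega(h):=\int_0^h\!\!\int_0^\infty e^{-u-v}\omega(h-u+v)\,dv\,du.$$

Take increments in the identity $R=HQ+(I-W(P)^{-1})(R-Q)$ and use (6). Since $\beta+\vartheta\le2$,

$$\omega(h)\le\big(\beta y_{i-1}+\vartheta(1-y_i)\big)\omega(h)+\beta w_i\tilde\omega(h)+2\vartheta Y_i+4F_i+2hL_i.$$

Define $\kappa\in(0,1)$ by $\kappa^2=\eta_i/(\eta_i+\beta w_i)$. The last inequality becomes

$$\omega(h)-(1-\kappa^2)\tilde\omega(h)\le\frac{2\vartheta Y_i+4F_i+2hL_i}{\eta_i+\beta w_i}.\tag{7}$$

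The substitution $h=u+h'$ and Fubini's theorem give

$$\int_0^\infty e^{-\kappa h}\tilde\omega(h)\,dh=\frac1{1+\kappa}\int_0^\infty\!\!\int_0^\infty e^{-\kappa h'-v}\omega(h'+v)\,dv\,dh'=\int_0^\infty\frac{e^{-\kappa h}-e^{-h}}{1-\kappa^2}\,\omega(h)\,dh.$$

So the integral of the left side of (7) against $e^{-\kappa h}$ is exactly $\int_0^\infty e^{-h}\omega(h)\,dh$. By (3),

$$Y_i\le\frac{w_i(2\vartheta Y_i+4F_i)}{\sqrt{\eta_i(\eta_i+\beta w_i)}}+\frac{2w_iL_i}{\eta_i}.$$

By (5), the term in $Y_i$ can be absorbed on the left. Thus $Y_i\le C(F_i+L_i)$ for all $i$, where $C>0$ depends only on β, ϑ and $w$.

Put $B=1+3C$, take $\sigma\le B^{-2}$, and let $Y=\max_jB^{-j}Y_j$. Both $F_i$ and $L_i$ are at most $B^iY/(B-1)$. Hence $Y\le\frac23Y$, and $Y=0$. ∎

We turn to necessary conditions. To any design associate the real rational function

$$K(z)=w^\top(zI+\Gamma)^{-1}\Gamma\mathbf 1 .$$

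It has degree at most $m$, with $K(0)=1$ and $K(\infty)=0$.

**Lemma 4.6.** *Let $P_0,P_1$ be stochastic matrices on a finite set $S$, and let ν be an eigenvalue of $I-W(P_1)(I-\beta P_0)$. Suppose that $\nu K(z)=1$ for some $z$ with $\operatorname{Re}z>0$. Then the design is not safe. More precisely, there are an MDP on $S$ with two actions, a behaviour policy and visit-count step sizes such that, for Lebesgue almost every $U_0$, the tables converge to $Q^*$ with probability zero.*

*Proof.* Let $p(j|s,a)=P_a(s,j)$ and $c(s,a,j)=-a$, for $a\in\{0,1\}$. Then $Q^*(s,a)=-a$. Action 0 is therefore greedy on a neighbourhood $\mathcal O$ of the equilibrium, and (2) is affine there. Let $J$ be its linear part. Let μ choose action 0 with probability ε.

First take $\varepsilon=0$, and define $(\iota V)(s,a)=(P_aV)(s)$. The linear part $\mathcal R'$ of $\mathcal R$ satisfies

$$\mathcal R'\iota=\iota\big(I-W(P_1)(I-\beta P_0)\big).$$

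Let $V$ be an eigenvector for ν. Then $\iota V\ne0$, because $P_0V=P_1V=0$ would force $\nu=0$. On tables of the form $(\iota V)(x)\,u$ with $u\in\mathbb C^m$, the map $J$ acts as $\Gamma(\nu\mathbf 1w^\top-I)$. The characteristic polynomial of this matrix is $\det(zI+\Gamma)(1-\nu K(z))$. So $J$ has an eigenvalue with positive real part.

By continuity, this remains true after making ε slightly positive and perturbing $P_0,P_1$ to have positive entries. Assumption 1 now holds.

Take $\alpha_n(x)=1/(n_0+N_n(x))$. Choose $n_0$ so large that every update map is the identity plus a map with Lipschitz constant at most $1/2$. Each update map then has a Lipschitz inverse. Fix a trajectory on which Lemma 4.1 holds.

The difference of two sequences that remain in $\mathcal O$ obeys a linear recursion, namely (1) with zero rewards and fixed action 0. By Lemma 4.1, its transition matrices over consecutive windows, of length tending to one, converge to $e^J$.

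Split the space into the spectral subspace of $J$ for positive real parts and its spectral complement, writing $v=v^++v^-$. For some $\sigma>1$ and suitable norms, $e^J$ multiplies $|v^+|$ by at least $\sigma^3$ and $|v^-|$ by at most σ. Every matrix close enough to $e^J$ preserves the cone $|v^-|\le|v^+|$, and on it multiplies $|v^+|$ by at least $\sigma^2$. The linear recursion therefore has an unbounded solution. Its steps are invertible, so for every $N$ the values at time $N$ whose solutions tend to zero form a proper subspace.

The values $U_N$ from which the iterates remain in $\mathcal O$ and converge to $Q^*$ lie in one translate of this subspace. They form a null set, and so do their preimages at time zero. A union over $N$ and Fubini's theorem finish the proof. ∎

**Lemma 4.7.** *Let $\vartheta_0=q$ for the trace rule and $\vartheta_0=q/(1+q)$ for the two-step rule. If a design is safe, then $K$ has no poles on $\operatorname{Re}z\ge0$, and there*

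$$\beta|K(z)|+\vartheta_0|1-K(z)|\le1.\tag{8}$$

*Proof.* Suppose that (8) fails at a point $z$ of the open right half-plane that is not a pole. Then there are complex numbers with $|\xi|<1$ and $|\chi|<\vartheta_0$ such that

$$\beta\xi K(z)+\chi(1-K(z))=1.$$

Put $\zeta=\chi/q$ for the trace rule and $\zeta=\chi/(q(1-\chi))$ for the two-step rule. In both cases $|\zeta|<1$ and $W(\zeta)=1/(1-\chi)$. The displayed equation then reads $\nu K(z)=1$, with $\nu=1-W(\zeta)(1-\beta\xi)$.

For large $N$, both ξ and ζ are convex combinations of the $N$-th roots of unity. Use the coefficients as step distributions of two random walks $P_0,P_1$ on $\mathbb Z/N\mathbb Z$. The vector $s\mapsto e^{2\pi\mathrm is/N}$ is an eigenvector of both, with eigenvalues ξ and ζ. Lemma 4.6 now contradicts safety.

So (8) holds on the open half-plane away from the poles. In particular $K$ is bounded there, which excludes poles on its closure. Continuity extends (8) to the closure. ∎

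**Theorem 4.8.** *Let $m\ge1$ and $\rho=(1-\beta)^{1/(2m)}$. For both rules:*

*(a) If $\lambda\le\rho/4$, there is a safe diagonal design with m tables.*

*(b) If $\lambda\ge5\rho$, no design with m tables is safe.*

*For the trace rule, moreover:*

*(c) Naive Q(λ) is safe if $\lambda<\sqrt{1-\beta}/(2\beta)$, and is not safe if $\lambda>\sqrt{1-\beta^2}/\beta$.*

*(d) Every safe design satisfies*

$$m\ge\frac{\log(1/(1-\beta))}{2\operatorname{arsinh}(1/\lambda)}.$$

*Hence, for fixed $\lambda\in(0,1)$, the least number of tables is $\Theta(\log\frac1{1-\beta})$ as $\beta\to1$. For $\lambda=1$, every safe design also satisfies $m\ge\beta/\sqrt{1-\beta^2}$.*

*Proof.* (a) Here $q<\rho/4<1/4$. The matrix $I-W(P)^{-1}$ equals $qP$ or $qP(I+qP)^{-1}$, so we may take $\vartheta=q/(1-q)$ in Lemma 4.5.

Choose $y_i=(1-\rho^{2i})/\beta$, so that $y_m=1$. Since $1-\rho^2\le\beta$, we have $w_i\le\rho^{2i-2}$. Since $1-y_i\le1-\beta y_i=\rho^{2i}$, we have

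$$\eta_i\ge(1-\vartheta)\rho^{2i},\qquad\eta_i+\beta w_i\ge(1-\vartheta)\rho^{2i-2}.$$

The ratio of the left side of (5) to the right side is therefore at most

$$\frac{2\vartheta}{(1-\vartheta)\rho}=\frac{2q}{(1-2q)\rho}<1.$$

Lemmas 4.5 and 4.2 apply.

(b) For a safe design put $G=1-\beta K$. Then $G(\infty)=1$ and $G(0)=1-\beta$. On the closed right half-plane, (8) gives $\operatorname{Re}G\ge\vartheta_0|1-K|$. So $\operatorname{Re}G>0$ where $K\neq1$, and this is also true where $K=1$. In addition, $|\operatorname{Im}G|\le\beta|1-K|$. Lemma 2.2 applies with $M=\beta/\vartheta_0$, and gives

$$\log\frac1{1-\beta}\le2m\operatorname{arsinh}(\beta/\vartheta_0).\tag{9}$$

Since $M\le2/\lambda$, we obtain $1/\rho\le M+\sqrt{1+M^2}<2M+1\le5/\lambda$.

(c) For $m=1$ and $\vartheta=q$, condition (5) is $2q<\sqrt{1-\beta}$. Conversely, $K(z)=1/(1+z)$. On the imaginary axis, $|K|^2+|1-K|^2=1$, and $|K|$ takes every value in $(0,1]$. So (8) forces $\beta^2+q^2\le1$.

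(d) The first bound is (9) with $\vartheta_0=q$, and Theorem 4.4 supplies the matching upper bound.

For $\lambda=1$, inequality (8) confines $K$ to the ellipse with foci $0,1$ and major axis $1/\beta$. Thus $|K|\le1/\beta$ and $|\operatorname{Im}K|\le b:=\sqrt{1-\beta^2}/(2\beta)$. Apply Lemma 2.2 to $G=1-\epsilon K$ with $M=\epsilon b/(1-\epsilon/\beta)$. Dividing by ϵ and letting $\epsilon\downarrow0$ gives $1\le2mb$. ∎

The two rules behave alike for small λ. For large λ, stopping after two steps creates an instability that no number of tables removes.

**Theorem 4.9.** *The two-step rule has a safe design if and only if*

$$\beta\sqrt\lambda<\sqrt{1-\beta}+\sqrt{1-\beta\lambda}.\tag{10}$$

*In particular, safe designs exist for all discount factors if and only if $\lambda\le1/2$. For $\lambda=1$, one exists if and only if $\beta<2\sqrt2-2$.*

*Proof.* Put $\tau=2-\beta-q-\beta q$ and $d=(1-\beta)(1-q)$. Squaring shows that (10) is equivalent to $\tau>-2\sqrt d$.

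Assume (10). Then

$$D(y):=(1-y\beta)(1-yq)-y(1-y)\beta q=(1-y)^2+\tau y(1-y)+d\,y^2$$

is positive on $[0,1]$. Define $v,r,f$ as in the proof of Theorem 4.4, and put $u=HQ-HQ'$ and $\Delta=u-v$. Then $r=u+qP\Delta$, and

$$v=yu+yqP\Delta+f,\qquad\Delta=(1-y)u-yqP\Delta-f.$$

Since $\|u\|\le\beta\|v\|$,

$$(1-y\beta)\|v\|\le yq\|\Delta\|+\|f\|,\qquad(1-yq)\|\Delta\|\le(1-y)\beta\|v\|+\|f\|.$$

Elimination gives $D(y)\|v\|\le\|f\|$ and $D(y)\|\Delta\|\le2\|f\|$. Hence $D(y)\|r\|\le3\|f\|$, which is (4) with $\eta=\frac23D$. By Lemmas 4.3 and 4.2, the design with equal weights and $g_i=4^{-i}$ is safe once $m\ge14/\min_{[0,1]}D$.

Now assume that (10) fails. Take the four states $\pm1,\pm2$, with these deterministic moves:

- $P_0$ sends $\pm1$ to $\pm1$, and $\pm2$ to $\mp1$.
- $P_1$ sends both $\pm1$ and $\pm2$ to $\mp2$.

Both matrices preserve the odd functions, those with $V(-s)=-V(s)$. In the coordinates $(V(1),V(2))$,

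$$(I+qP_1)(I-\beta P_0)=\begin{pmatrix}1&-q\\0&1-q\end{pmatrix}\begin{pmatrix}1-\beta&0\\\beta&1\end{pmatrix}=\begin{pmatrix}1-\beta-\beta q&-q\\\beta(1-q)&1-q\end{pmatrix}.\tag{11}$$

This matrix has determinant $d>0$ and trace $\tau\le-2\sqrt d$, so its eigenvalues are real and negative. We may therefore take a real $\nu>1$ in Lemma 4.6.

For a safe design, Lemma 4.7 shows that $K$ is continuous on $[0,\infty)$. It is real there, starts at 1 and tends to 0. Hence $K(z)=1/\nu$ for some $z>0$, contradicting Lemma 4.6.

For the last statements, if $\lambda\le1/2$ then $\beta^2\lambda<1/2<1-\beta\lambda$, so (10) holds. If $\lambda>1/2$, it fails for β near one. For $\lambda=1$ it reads $\beta^2<4(1-\beta)$. ∎

## V. Examples

The following are exact calculations; no simulations are reported.

### A. A Six-State Ring

On $\mathbb Z/6\mathbb Z$, let the optimal action move forward and the behaviour action move backward. On the vector $s\mapsto e^{\mathrm i\pi s/3}$, the mean dynamics of naive Q(λ) have the eigenvalue

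$$-\frac{1-\beta e^{\mathrm i\pi/3}}{1-qe^{-\mathrm i\pi/3}}.$$

Its real part has the sign of $(1+\beta)(1+q)-3$, which is positive at $\beta=\lambda=0.9$. By Lemma 4.6, naive Q(λ) fails on a slightly randomized version of this ring. The design of Theorem 4.4 converges there, using the same trajectory and the same traces.

### B. The Range of Naive Q(λ)

Table I compares Theorem 4.8(c) with the earlier bound.

| β | Convergent below, by [8] | Safe below | Not safe above |
|---|---|---|---|
| 0.9 | 0.055 | 0.175 | 0.485 |
| 0.99 | 0.0050 | 0.050 | 0.143 |
| 0.999 | 0.00050 | 0.0158 | 0.045 |

*Table I. Bounds on λ for one table.*

### C. Unbalanced Step Sizes

Take one table and the four-state MDP of Theorem 4.9. Multiply the step sizes of the pairs leading to $\pm2$ by a small constant $\sigma>0$. This multiplies the second row of (11) by σ.

If $\lambda>(1-\beta)/\beta^2$, the upper left entry is negative, and so is the trace for small σ. The mean dynamics are then unstable, and the proof of Lemma 4.6 gives non-convergence.

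For the trace rule the upper left entry is $1-\beta-\beta q/(1+q)$, which is negative for $\lambda\ge2(1-\beta)/\beta^2$. Thus the improvement from $1-\beta$ to $\sqrt{1-\beta}$ depends on Assumption 2.

## VI. Conclusion

Off-policy multi-step Q-learning can converge to the optimal Q-values without importance sampling, trace cutting or vanishing weights. Within the class of linear multi-table updates, the price is memory: m tables support λ up to the order $(1-\beta)^{1/(2m)}$, and any fixed λ < 1 needs logarithmically many.

The results are asymptotic and assume a fixed behaviour policy. The designs contain very slow tables, and we do not claim that they need fewer samples than Q-learning. Finite-time bounds and behaviour policies that depend on the iterates remain open. So does the least number of tables at λ = 1, which lies between the orders $(1-\beta)^{-1/2}$ and $(1-\beta)^{-1}$.
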